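# Point Identification of Strategic Network Formation Models with Unobserved Heterogeneity and Finitely Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network formation games in which the surplus from a link depends on common friends, agents have unrestricted fixed effects, and equilibrium selection is arbitrary. Suppose that shocks are logistic and that the gain from common friends is nonnegative and reaches its maximum at $K$ friends. We show that the distribution of networks of any fixed size $n\ge 17K+4$ identifies the transitivity payoff nonparametrically. It also identifies the homophily payoff, up to terms absorbed by the fixed effects. For the indicator of having a common friend, 21 agents suffice. Identification comes from exact moment equalities, is in closed form, and needs no support condition on the covariates. The cap cannot be dropped: with the ordinary count of common friends, the sharp identified set can contain an open ball for every $n\ge5$, even if the fixed effects are observed. If the returns to common friends decline geometrically, the set shrinks exponentially in $n$.

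## 1 Introduction

Two agents with a common friend may be linked because that friend makes the link more valuable, or because all three are unusually sociable. Separating these explanations requires a model with both strategic interaction and unobserved heterogeneity. Such a model has two infinite-dimensional nuisance parameters: the distribution of the fixed effects and the rule that selects among equilibria.

Gao, Li, and Xu (2026), henceforth GLX, give the first identification analysis of this model. They derive moment inequalities from tetrads and longer weighted cycles that hold at every network size and under every selection rule. They also obtain point identification under logistic shocks, but only by assuming that the shocks within a tetrad affect no link outside it. Their sufficient condition for this concerns latent strategic neighborhoods, which the researcher does not observe. This leaves open whether the model itself point identifies the strategic effect at any finite network size.

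We show that the answer depends on whether the gain from common friends saturates. Suppose that it is nonnegative and reaches its maximum at $K$ common friends. Then, with logistic shocks and $n\ge17K+4$ agents, all payoffs are identified apart from terms that the fixed effects absorb (Theorem 1). The fixed effects may have any joint distribution given the covariates, and selection may depend on every unobservable. The covariates may be discrete or absent.

The argument has two steps. The first removes equilibrium selection. A link between agents with no common friend is present in every equilibrium, and a missing link between agents with $K$ common friends is missing in every equilibrium. We arrange such links and non-links into a *frame*, an observable event that holds in all equilibria or in none. Inside the frame, a few agents play a small game of their own, while certain other pairs follow a nonstrategic logit model.

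The second step removes the fixed effects. Outcome probabilities in the small game have logit denominators that depend on the fixed effects and do not cancel in ratios. We use the nonstrategic pairs to reproduce the odds of each link in the small game, which lets us multiply those denominators out. The result is a moment equality that is linear in the exponential of the strategic effect and has a strictly positive slope.

Theorem 2 gives a converse. For the index $Z_{ij}'\beta+\gamma\min\{\mathrm{CF}_{ij},K\}$, where $\mathrm{CF}_{ij}$ counts common friends, the two theorems give the following under the usual rank condition.

| Number of agents | Conclusion |
|---|---|
| $5\le n<2K$ | The sharp identified set for $(\beta,\gamma)$ can contain an open ball. |
| $n\ge 2K+4$ | $\beta$ is point identified. |
| $n\ge 12K+9$ | $(\beta,\gamma)$ is point identified. |

The uncapped count falls in the first row for every $n\ge5$. Theorem 3 shows that approximate saturation gives approximate identification. Proposition 3 shows that, with bounded covariates and fixed effects, GLX's entire system of cycle inequalities leaves an open ball of parameters unrejected, even when the sharp set is a single point.

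These results concern the population distribution at fixed $n$, which many independent networks reveal. The events we use are very rare. The estimator they yield shows that the parametric rate is attainable, but it is not a practical procedure. We do not claim that the constants 12 and 17 are the best possible.

### Related Literature

Bounds for strategic network formation without fixed effects are developed by Miyauchi (2016), de Paula, Richards-Shubik, and Tamer (2018), and Sheng (2020). Gao and Li (2026) obtain finite-sample inference from one network, also without fixed effects. With fixed effects, Pelican and Graham (2022) test the hypothesis of no interaction. Dano, Graham, and Sbai Sassi (2026) identify transitivity from a panel in which agents respond to the previous period's network, so that multiplicity does not arise.

Our first step builds on Bresnahan and Reiss (1991) and Tamer (2003), who use outcomes of entry games whose probabilities do not depend on selection. Robustly present and robustly absent links are central to Leung (2019) and GLX; a frame makes their robustness observable. The proof of Theorem 2 reallocates probability among coexisting equilibria, in the spirit of Beresteanu, Molchanov, and Molinari (2011) and Galichon and Henry (2011).

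Our second step uses the tetrad cancellation of Graham (2017) and Charbonneau (2017). It is an instance of functional differencing (Bonhomme, 2012; Honoré and Weidner, 2025), which Bonhomme and Dano (2023) and Chen and Wu (2026) apply to networks without strategic interaction. Honoré and de Paula (2021) study fixed effects in panels of entry games. To our knowledge, no earlier work identifies the strategic effect in a simultaneous network formation game of fixed size from equalities free of both fixed effects and selection.

Section 2 sets out the model. Section 3 derives the equalities, and Section 4 gives the identification theorem. Section 5 examines the role of saturation, and Section 6 concludes. Proofs not given in the text are in Appendix A.

## 2 Model and Assumptions

### 2.1 Model Setup

There are $n$ agents and $N=\binom n2$ unordered pairs, written $e=ij$. We identify an undirected network with its set of links. Let $C_{ij}(y)$ be the set of common friends of $i$ and $j$ in the network $y$, and let $\mathrm{CF}_{ij}(y)=|C_{ij}(y)|$. The researcher observes covariates $Z=(Z_1,\dots,Z_n)$ and a network $Y$ that satisfies

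$$
Y_{ij}=\mathbf 1\{w_{ij}+\tau_{ij}(C_{ij}(Y))\ge v_{ij}\},\qquad v_{ij}:=A_i+A_j+\varepsilon_{ij},\tag{1}
$$

for every pair. Here $A=(A_1,\dots,A_n)$ are fixed effects and $\varepsilon_{ij}$ are pairwise shocks. The *homophily payoff* $w_{ij}$ and the *transitivity payoff* $\tau_{ij}(\cdot)$ are unknown functions of $Z$. In particular, $\tau_{ij}$ may depend on the characteristics of the pair and of each common friend.

Solutions of (1) are the pairwise stable networks under transferable utility, and we call them equilibria. A *selection rule* is any conditional distribution of $Y$ given $(Z,A,\varepsilon)$ that is supported on the equilibria. The *sharp identified set* consists of the admissible payoffs for which some distribution of $A$ given $Z$ and some selection rule reproduce the distribution of $(Y,Z)$.

The *linear specification* is

$$
w_{ij}=Z_{ij}'\beta,\qquad \tau_{ij}(C)=\gamma f(|C|),\qquad \gamma\ge0,\tag{2}
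$$

where $Z_{ij}$ is a known symmetric function of $(Z_i,Z_j)$ and $f$ is known and nondecreasing, with $f(0)=0$ and $f(1)=1$. We write $\theta=(\beta,\gamma)$ and denote its true value by $\theta_0$. This is GLX's model with endogenous covariate $f(\mathrm{CF}_{ij})$.

### 2.2 Assumptions

**Assumption 1 (Logistic Shocks).** The $\varepsilon_{ij}$ are i.i.d. standard logistic and independent of $(Z,A)$.

GLX impose the same condition for point identification. We place no restriction on the distribution of $(Z,A)$.

**Assumption 2 (Transitivity).** For every pair there is a finite $\bar\tau_{ij}$, a function of $Z$, such that $0=\tau_{ij}(\varnothing)\le\tau_{ij}(C)\le\bar\tau_{ij}$ for all $C$.

If $\tau_{ij}$ is nondecreasing under inclusion, as in (2), an equilibrium exists by Tarski's theorem. Otherwise we maintain that one exists.

**Assumption 3 (Saturation).** For a known integer $K\ge1$, $\tau_{ij}(C)=\bar\tau_{ij}$ whenever $|C|\ge K$.

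Only an upper bound on the saturation point need be known. With $K=1$, what matters is whether a link is *supported* by a common friend, in the sense of Jackson, Rodriguez-Barraquer, and Tan (2012). Larger values of $K$ cover the trimmed count $f(k)=\min\{k,K\}$.

Throughout, we write

$$
x_{ij}:=\exp(w_{ij}-A_i-A_j),\qquad\text{so that}\qquad \mathbb P(v_e\le w_e+t\mid Z,A)=\frac{\exp(t)\,x_e}{1+\exp(t)\,x_e}.
$$

For a set $D$ of pairs, $x(D):=\prod_{e\in D}x_e$.

## 3 Identifying Restrictions

Assumptions 1–3 hold throughout this section.

### 3.1 Frames

**Definition 1 (Frame).** A *frame* is a partition of the pairs into sets $S$, $O$, $F$, $G$ such that:

- (F1) every pair in $O$ has at least $K$ common friends in the network $S$;
- (F2) every triangle of the network $H:=S\cup F\cup G$ consists of pairs in $G$.

The *frame event* is $E:=\{Y_e=1\text{ for all }e\in S,\ \ Y_e=0\text{ for all }e\in O\}$.

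The frame event places no requirement on $F$ or $G$. Pairs in $F$ will be free of strategic effects, while pairs in $G$ will form the small game.

**Lemma 1 (Frames Remove Selection).** *Whichever equilibrium is selected,*

$$
E=E^*:=\{v_e\le w_e\text{ for all }e\in S,\ \ v_e>w_e+\bar\tau_e\text{ for all }e\in O\}.
$$

*Moreover, on $E$ we have $Y_e=\mathbf 1\{v_e\le w_e\}$ for every $e\in F$.*

*Proof.* Assumption 2 gives $E^*\subseteq E$. On $E$ we have $S\subseteq Y\subseteq H$. By (F2), a pair in $S\cup F$ has no common friend in $Y$, so $Y_e=\mathbf 1\{v_e\le w_e\}$. By (F1) and Assumption 3, a pair in $O$ satisfies $Y_e=\mathbf 1\{v_e\le w_e+\bar\tau_e\}$. Hence $E\subseteq E^*$. ∎

Given $(Z,A)$, the frame event therefore has positive probability and is independent of the shocks on $F\cup G$.

### 3.2 Tetrad-Based Restrictions

Let $n\ge2K+4$ and fix distinct agents $i,j,h,k$. Split the agents into two sides, each of size at least $K+2$, with $i,h$ on one side and $j,k$ on the other. Let $O$ contain all pairs on the same side. Let $F=\{ij,hk,ik,jh\}$ and $G=\varnothing$, and let $S$ contain the remaining pairs.

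This is a frame. The network $H$ is bipartite, which gives (F2). Two agents on the same side are both joined in $S$ to every agent on the other side who is outside the tetrad, which gives (F1). Define

$$
T^+:=\{Y_{ij}=Y_{hk}=1,\ Y_{ik}=Y_{jh}=0\},\qquad T^-:=\{Y_{ij}=Y_{hk}=0,\ Y_{ik}=Y_{jh}=1\}.
$$

By Lemma 1,

$$
\frac{\mathbb P(E\cap T^+\mid Z,A)}{\mathbb P(E\cap T^-\mid Z,A)}=\frac{x_{ij}x_{hk}}{x_{ik}x_{jh}}=\exp(\Delta_{ijhk}),\qquad \Delta_{ijhk}:=w_{ij}+w_{hk}-w_{ik}-w_{jh}.
$$

The right side does not involve $A$. Multiplying by the denominator and integrating over $A$ gives the following.

**Proposition 1 (Homophily Contrasts).** *If $n\ge2K+4$, then for every tetrad, almost surely,*

$$
\Delta_{ijhk}=\log\frac{\mathbb P(E\cap T^+\mid Z)}{\mathbb P(E\cap T^-\mid Z)}.\tag{3}
$$

### 3.3 Triad-Based Restrictions

We now turn to $\tau_{ij}(C)$, for a pair $ij$ and a nonempty set $C$ of other agents. Call $\{i,j\}\cup C$ the *core*, and set

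$$
G_0:=\{il,\,jl:\ l\in C\},\qquad G:=G_0\cup\{ij\}.
$$

When $C$ is a single agent, $G$ is a triad. For each $e=ab\in G$, choose two further agents $a_e$ and $b_e$, called *probes*. All $2|G|$ probes are distinct. They give each pair $ab\in G$ a parallel path $a,a_e,b_e,b$ of length three.

**Lemma 2 (Existence of the Frame).** *If $n\ge12K+5|C|+4$, there is a frame with this set $G$ and with*

$$
F=\{aa_e,\ a_eb_e,\ b_eb:\ e=ab\in G\}.
$$

The construction is in Appendix A.1. Let $E$ be the event of this frame.

**An outcome of the small game.** Let $B$ be the event that all links in $G_0$ are present and $ij$ is absent. We claim that, on $E$,

$$
B=B^*:=\{v_e\le w_e\text{ for all }e\in G_0,\ \ v_{ij}>w_{ij}+\tau_{ij}(C)\}.
$$

On $E$, (F2) implies that $C_{ij}(Y)\subseteq C$, and that a pair in $G_0$ has a common friend only if $Y_{ij}=1$. If $B$ holds, the links in $G_0$ therefore formed without common friends, and $ij$ failed to form with common friends $C$. This is $B^*$. Conversely, $B^*$ forces the links in $G_0$ to be present. Then $C_{ij}(Y)=C$, so $ij$ is absent.

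Writing $g:=\exp(\tau_{ij}(C))$, we obtain

$$
\mathbb P(B^*\mid Z,A)=\frac{x(G_0)}{(1+g\,x_{ij})\prod_{e\in G_0}(1+x_e)}.\tag{4}
$$

**Reproducing the odds of a link.** Say that the path of $e=ab$ is *on* if its two outer links are present and its middle link is absent. Say that it is *off* if the outer links are absent and the middle link is present. By Lemma 1, the odds of on against off, given $(Z,A)$ and $E$, are

$$
\frac{x_{aa_e}x_{b_eb}}{x_{a_eb_e}}=\kappa_e\,x_e,\qquad \kappa_e:=\exp(w_{aa_e}+w_{b_eb}-w_{ab}-w_{a_eb_e}).\tag{5}
$$

The fixed effects of the probes cancel, while those of $a$ and $b$ enter exactly as they do in $x_e$. The number $\log\kappa_e$ is the contrast $\Delta$ of the tetrad $(a,a_e,b_e,b)$, so Proposition 1 identifies it.

For $D\subseteq G$, let $R(D)$ be the event that the paths of the pairs in $D$ are on and those of the pairs in $G\setminus D$ are off. Put $\kappa(D):=\prod_{e\in D}\kappa_e$ and $W:=\mathbb P(E\cap R(\varnothing)\mid Z,A)>0$. The frame event, the paths and $B^*$ depend on disjoint sets of shocks. Hence

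$$
\begin{aligned}
\mathbb P(E\cap R(D)\mid Z,A)&=W\kappa(D)\,x(D),\\
\mathbb P(E\cap B\cap R(D)\mid Z,A)&=W\kappa(D)\,x(D)\,\mathbb P(B^*\mid Z,A).
\end{aligned}\tag{6}
$$

**Clearing the denominators.** Define three functions of $(Y,Z)$:

$$
Q:=\frac{\mathbf 1_{E\cap R(G_0)}}{\kappa(G_0)},\qquad
Q_0:=\sum_{D\subseteq G_0}\frac{\mathbf 1_{E\cap B\cap R(D)}}{\kappa(D)},\qquad
Q_1:=\sum_{D\subseteq G_0}\frac{\mathbf 1_{E\cap B\cap R(D\cup\{ij\})}}{\kappa(D\cup\{ij\})}.
$$

Since $\sum_{D\subseteq G_0}x(D)=\prod_{e\in G_0}(1+x_e)$, equations (4) and (6) give

$$
\mathbb E[Q\mid Z,A]=Wx(G_0),\quad
\mathbb E[Q_0\mid Z,A]=\frac{Wx(G_0)}{1+g\,x_{ij}},\quad
\mathbb E[Q_1\mid Z,A]=\frac{Wx(G_0)\,x_{ij}}{1+g\,x_{ij}}.\tag{7}
$$

The first expression equals the second plus $g$ times the third. We have proved the following.

**Proposition 2 (Moment Equality for Transitivity).** *If $n\ge12K+5|C|+4$, then under every selection rule,*

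$$
\mathbb E\big[\,Q-Q_0-\exp(\tau_{ij}(C))\,Q_1\ \big|\ Z,A\big]=0
\qquad\text{and}\qquad \mathbb E[Q_1\mid Z,A]>0.
$$

**Remark 1 (Multiplicity Inside the Frame).** The small game may have several equilibria. For example, a triad can be stable both empty and complete. Selection does not matter because $Q$ sums over all outcomes on $G$, while $B$ is the only equilibrium outcome whenever it is one.

## 4 Point Identification

### 4.1 Point Identification Result

Let $\Delta Z_{ijhk}:=Z_{ij}+Z_{hk}-Z_{ik}-Z_{jh}$. In the linear specification, the *rank condition* states that no $b\ne0$ satisfies $\Delta Z_{ijhk}'b=0$ almost surely for every tetrad. This condition is necessary even without strategic interaction.

**Theorem 1 (Point Identification with Fixed Effects and Arbitrary Selection).** *Suppose Assumptions 1–3 hold. Let the distribution of $(Z,A)$ and the selection rule be arbitrary.*

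*(a) Let $n\ge17K+4$. For every pair $ij$ and every set $C$ of other agents with $1\le|C|\le K$, almost surely,*

$$
\tau_{ij}(C)=\log\frac{\mathbb E[Q-Q_0\mid Z]}{\mathbb E[Q_1\mid Z]},\tag{8}
$$

*where the weights $\kappa_e$ are obtained from (3). The sharp identified set consists exactly of the payoffs $(w_{ij}+\alpha_i(Z)+\alpha_j(Z),\ \tau_{ij})$, with $\alpha_1,\dots,\alpha_n$ arbitrary functions.*

*(b) In the linear specification, suppose that $f$ is constant from $K$ onward, the rank condition holds, and $n\ge12K+9$. Then $\theta_0$ is point identified.*

The proof is in Appendix A.2. For $K=1$, six agents identify homophily and 21 identify transitivity. No rank condition is needed for (8), so transitivity is identified even in a model without covariates.

To compare this with GLX, let $\delta_e(\theta):=Z_e'\beta+\gamma f(\mathrm{CF}_e(Y))$. The identified sets in their Theorems 1–3 are built from the inequalities

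$$
\mathbb P\Big(Y_e=\mathbf 1\{\omega_e>0\}\text{ whenever }\omega_e\ne0,\ \ \sum_e\omega_e\delta_e(\theta)\le c\ \Big|\ Z\Big)\le\mathbb P\Big(\sum_e\omega_ev_e\le c\ \Big|\ Z\Big).\tag{9}
$$

Here $c\in\mathbb R$, and $\omega$ is a vector of weights on pairs with at least two nonzero entries. Their reversed inequalities follow from (9) applied to $(-\omega,-c)$. Coarsening the conditioning, or eliminating the unknown right side, only weakens (9).

**Proposition 3 (The Cycle Inequalities Are Not Sharp).** *In the linear specification under Assumption 1, suppose that $Z_{ij}$ and $A_i$ are bounded. Then every $\theta$ in some neighborhood of $\theta_0$ satisfies (9) for all such $\omega$ and $c$ simultaneously.*

The proof is in Appendix A.3. Thus no choice of longer cycles or of weights can deliver Theorem 1.

### 4.2 Constructive Estimator

Suppose that we observe $M$ independent and identically distributed networks of size $n$ from the linear specification.

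1. Fix one frame from Section 3.2 for each tetrad. Among the cases in which $E\cap(T^+\cup T^-)$ occurs, run a pooled logit of $\mathbf 1_{T^+}$ on $\Delta Z_{ijhk}$. Call the estimate $\hat\beta$.
2. Fix a frame from Lemma 2 with $|C|=1$, and evaluate the weights $\kappa_e$ at $\hat\beta$. Set $\hat\gamma:=\log[(\bar Q-\bar Q_0)/\bar Q_1]$, where bars denote averages over networks.

**Corollary 1 (Parametric Rate).** *Under the conditions of Theorem 1(b), with $Z_{ij}$ bounded, $\hat\theta$ is well defined with probability tending to one. Moreover, $\sqrt M(\hat\theta-\theta_0)$ converges to a centered normal distribution as $M\to\infty$ with $n$ fixed.*

The proof is in Appendix A.2. The asymptotic variance is finite but very large: when $K=1$ and $n=21$, each event in step 2 specifies at least 207 of the 210 link indicators.

## 5 The Role of Saturation

This section considers the linear specification without Assumption 3.

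### 5.1 Failure of Point Identification

**Theorem 2 (No Point Identification without Saturation).** *Suppose Assumption 1 holds, $n\ge5$, $\gamma_0>0$, and $f(k+1)>f(k)$ for every integer $0\le k\le n/2$. Let $Z_{ij}$ and $A_i$ be bounded. Suppose that the true selection rule gives every equilibrium probability at least some $\pi>0$, as uniform selection does.*

*Then for every $\theta$ in some neighborhood of $\theta_0$, there is a selection rule under which $\theta$ generates the true distribution of $Y$ given $(Z,A)$. In particular, the sharp identified set contains an open ball, even if $A$ is observed.*

The proof is in Appendix A.4. It shows that any two networks are joined by a chain in which consecutive networks can be equilibria at the same time. Selection can move probability along these chains and so offset any small change in $\theta$.

For $f(k)=\min\{k,K\}$, the condition on $f$ is $n<2K$. For the ordinary count $f(k)=k$, it holds at every $n$. The alternative structures leave the distribution of $(Z,A)$ unchanged, so the theorem also applies under GLX's random sampling assumption. It follows that the tetrad exogeneity assumption behind their point identification result for common friends cannot simply be removed.

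**Remark 2 (Trimming versus Normalizing).** GLX mention both trimming and normalizing as ways to bound the count of common friends. Trimming at $K$ gives point identification once $n\ge12K+9$. Dividing by $n$ only rescales $\gamma$, so Theorem 2 still applies.

**Remark 3 (Why the Events Have Few Triangles).** Let $y^\circ$ be $y$ with every link that lies in a triangle removed. Appendix A.4 shows that $y$ and $y^\circ$ are simultaneously equilibria with positive probability whenever $\gamma>0$, and this part of the argument holds for any $f$. A moment function whose mean is the same under every selection rule must therefore take the same value at both. In particular, it cannot distinguish the empty network from one in which every link is supported.

### 5.2 Approximate Saturation

Strictly increasing payoffs can still be nearly identified if they level off. Let the parameter space restrict $\gamma$ to $[0,\bar\gamma]$. For $n\ge21$, put

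$$
K_n:=\Big\lfloor\frac{n-9}{12}\Big\rfloor,\qquad \rho_n:=\bar\gamma\,N\,\big[f(n-2)-f(K_n)\big].
$$

**Theorem 3 (Size of the Sharp Identified Set).** *Suppose Assumption 1 holds, $n\ge21$, and $Z_{ij}'\beta_0-A_i-A_j\ge-b$ almost surely for some pair $ij$ and constant $b$. Under any selection rule, every $\theta$ in the sharp identified set satisfies*

$$
|\Delta Z'(\beta-\beta_0)|\le2\rho_n\ \text{ a.s. for every tetrad},\qquad
|\gamma-\gamma_0|\le(e^{\gamma_0}+e^{b})(e^{16\rho_n}-1).
$$

The proof is in Appendix A.5. Suppose, for example, that each additional common friend is worth a fraction $\lambda\in(0,1)$ of the previous one, so that $f(k)=(1-\lambda^k)/(1-\lambda)$. Under the conditions of Theorem 2, the sharp set is not a singleton for any $n\ge5$. By Theorem 3, for fixed $b$, its width in $\gamma$ and in every homophily contrast is $O(n^2\lambda^{n/12})$.

## 6 Conclusion

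Unrestricted fixed effects and arbitrary equilibrium selection do not prevent point identification in a network formation game of fixed size. With logistic shocks and a nonnegative transitivity payoff that saturates, exact equalities remove both nuisance parameters and recover the payoffs nonparametrically. For the trimmed count of common friends, the required number of agents grows linearly in the cap. For the untrimmed count, no $n\ge5$ guarantees point identification.

Three questions remain. The first is the exact number of agents needed to identify $\gamma$. The second is whether the sign of the strategic effect can be left unrestricted. The third is how best to combine these equalities with inequalities based on frequent events in samples of realistic size.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

*Step 1: A colored graph on twelve vertices.* Let $\Gamma$ have vertices $(u,s)\in\mathbb Z_6\times\{0,1\}$. Join $(u,s)$ to $(u\pm1,s)$, and join $(u,0)$ to $(u',1)$ when $u\equiv u'\pmod 3$. Thus $\Gamma$ consists of two hexagons with edges between them. Give $(u,s)$ the color $u+s\bmod3$. The graph has three properties.

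(i) *Adjacent vertices have different colors, and each vertex has a neighbor of each other color.* Colors differ by $\pm1$ along every edge, and the two hexagon neighbors of a vertex carry the two other colors.

(ii) *There are no triangles.* A hexagon contains none. Any other triangle would contain $(u,s)$, $(u+1,s)$ and some $(u',1-s)$ with $u'\equiv u\equiv u+1\pmod3$, which is impossible.

(iii) *Any two equal or nonadjacent vertices have a common neighbor.* Within a hexagon this is clear when the first coordinates differ by $0$ or $\pm2$. The vertices $(u,s)$ and $(u+3,s)$ share the neighbor $(u,1-s)$. If $(u,0)$ and $(u',1)$ are nonadjacent, then one of $u\pm1$ is congruent to $u'$ modulo 3, and the corresponding vertex $(u\pm1,0)$ is a common neighbor.

*Step 2: The partition.* Give $i$ color 0, $j$ color 1, and every agent in $C$ color 2. Each pair in $G$ then has two different colors. Place every agent outside the core at a vertex of $\Gamma$, whose color that agent takes, as follows.

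- For each $e=ab\in G$, place the probes $a_e$ and $b_e$ at adjacent vertices having the colors of $a$ and $b$, respectively. This is possible by (i).
- The core and the probes account for $(|C|+2)+2(2|C|+1)=5|C|+4$ agents. Call the others *background agents*, and place at least $K$ of them at each of the twelve vertices.

Let $H$ consist of the pairs in $G$, all pairs of non-core agents at adjacent vertices, and all pairs of a core agent and a non-core agent of the same color. Then $F\subseteq H$. Put $S:=H\setminus(F\cup G)$, and let $O$ be the complement of $H$. Every pair in $H$ that contains a background agent belongs to $S$.

*Step 3: Verification of (F2).* Consider a triangle of $H$. It cannot have three non-core agents, by (ii). It cannot have exactly two, because both would have the color of the core agent and so could not be adjacent, by (i). It cannot have exactly one, because that agent would share a color with both members of a pair in $G$. Hence the triangle lies in the core, and its pairs belong to $G$.

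*Step 4: Verification of (F1).* A pair in $O$ is of one of three kinds.

- Two non-core agents at equal or nonadjacent vertices. By (iii), some vertex is adjacent to both positions.
- A core agent and a non-core agent of a different color. By (i), some vertex adjacent to the latter's position has the core agent's color.
- Two agents in $C$. Take any vertex of color 2.

In each case, the $K$ or more background agents at the indicated vertex are common friends of the pair in $S$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* By Proposition 1, the distribution of $(Y,Z)$ determines every tetrad contrast, and hence every $\kappa_e$. Given $Z$, the variables $Q$, $Q_0$ and $Q_1$ are therefore known bounded functions of $Y$. If $|C|\le K$, then $12K+5|C|+4\le17K+4$, so Proposition 2 applies. Integrating it over $A$ gives (8), with a positive denominator. Sets of size $K$ determine $\bar\tau_{ij}$, and hence $\tau_{ij}(C)$ for all larger sets.

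Let $(\tilde w,\tilde\tau)$ belong to the sharp identified set. Equations (3) and (8) hold for it as well. Hence $\tilde\tau=\tau$, and $d:=\tilde w-w$ satisfies $d_{ij}+d_{hk}=d_{ik}+d_{jh}$ for all distinct $i,j,h,k$. These identities show that

$$
\alpha_i:=\tfrac12(d_{ij}+d_{ik}-d_{jk})
$$

is unchanged when $j$ or $k$ is replaced by another agent, so it depends only on $i$. Using the same $k$ for $\alpha_i$ and $\alpha_j$ gives $\alpha_i+\alpha_j=d_{ij}$. Conversely, adding $\alpha_i+\alpha_j$ to $w_{ij}$ and $\alpha_i$ to $A_i$ leaves (1) unchanged. This proves (a).

For (b), equation (3) and the rank condition identify $\beta_0$. Proposition 2 with $|C|=1$ requires only $n\ge12K+9$, and it identifies $\gamma_0f(1)=\gamma_0$. ∎

*Corollary 1.* By (3), each term of the pooled logit is a correctly specified conditional log-likelihood. The objective is concave and has bounded derivatives. Its expected Hessian is nonsingular, because the rank condition holds and the conditioning events have positive probability given $Z$. By the standard argument for concave M-estimators, $\hat\beta$ is consistent and asymptotically linear.

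As functions of $\beta$ near $\beta_0$, the variables $Q$, $Q_0$, $Q_1$ and their first two derivatives are bounded. A Taylor expansion shows that their averages at $\hat\beta$ are asymptotically linear, jointly with $\hat\beta$. Since $\mathbb E[Q-Q_0]=e^{\gamma_0}\mathbb E[Q_1]>0$, the delta method completes the proof. ∎

### A.3 Proof of Proposition 3

Normalize $\max_e|\omega_e|=1$, and put $V:=\sum_e\omega_ev_e$. Given $(Z,A)$, $V$ has density at most $1/4$, because it contains an independent logistic term with weight $\pm1$. Let $b$ bound $|\delta_e(\theta)|$ over all pairs, all networks and all $\|\theta-\theta_0\|\le1$. If $c<-Nb$, the left side of (9) is zero, so assume $c\ge-Nb$.

Choose $e_1$ with $|\omega_{e_1}|=1$, and $e_2\ne e_1$ with $\omega_{e_2}\ne0$. Let $J$ be the event that

$$
\omega_{e_1}v_{e_1}\le-N(2b+1),\qquad \operatorname{sgn}(\omega_{e_2})\,v_{e_2}\in(b,b+1],\qquad |v_e|\le b+1\ \text{ for all other }e.
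$$

There are finitely many events of this form and $A$ is bounded. Hence $\mathbb P(J\mid Z)\ge q$ for some $q>0$ that does not depend on $\omega$ or $c$. On $J$ we have $V\le-Nb\le c$ and $Y_{e_2}\ne\mathbf 1\{\omega_{e_2}>0\}$, so $J$ is disjoint from the event on the left of (9).

On the event on the left of (9), $V\le\sum_e\omega_e\delta_e(\theta_0)\le c+L\|\theta-\theta_0\|$, where $L$ does not depend on $\omega$ or $c$. Its conditional probability is therefore at most

$$
\mathbb P(V\le c+L\|\theta-\theta_0\|\mid Z)-q\ \le\ \mathbb P(V\le c\mid Z)+\tfrac14L\|\theta-\theta_0\|-q.
$$

Thus (9) holds whenever $\|\theta-\theta_0\|\le\min\{1,4q/L\}$. ∎

### A.4 Proof of Theorem 2

Write $t_e(y;\theta):=Z_e'\beta+\gamma f(\mathrm{CF}_e(y))$. Call two networks $y\subsetneq y'$ *compatible* if $f(\mathrm{CF}_e(y'))>f(\mathrm{CF}_e(y))$ for every $e\in y'\setminus y$.

*Step 1: Compatible networks coexist as equilibria.* Let $\Omega_{yy'}(\theta)$ be the event that

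- $v_e\le t_e(y;\theta)$ for $e\in y$;
- $t_e(y;\theta)<v_e\le t_e(y';\theta)$ for $e\in y'\setminus y$;
- $v_e>t_e(y';\theta)$ for $e\notin y'$.

Since $t_e(y;\theta)\le t_e(y';\theta)$, both networks are equilibria on this event. Because $\gamma_0>0$ and $Z_e$ and $A$ are bounded, there is a $c_0>0$ such that $\mathbb P(\Omega_{yy'}(\theta)\mid Z,A)\ge c_0$ for all compatible networks and all $\theta$ near $\theta_0$.

*Step 2: Every network is joined to the empty network by a chain of compatible networks.* By induction, it suffices to join each nonempty $y$ to a proper subnetwork of $y$. Let $y^\circ$ be the set of links of $y$ that lie in no triangle of $y$.

Suppose that $y$ contains a triangle. Each $e\in y\setminus y^\circ$ has a common friend in $y$. It has none in $y^\circ$, since otherwise two links of $y^\circ$ would form a triangle with $e$ in $y$. Hence $y^\circ\subsetneq y$ are compatible.

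Now suppose that $y$ is nonempty and has no triangle. We construct a compatible $y'\supsetneq y$ in which some link of $y$ lies in a triangle.

- *Some agent has degree at least three.* Let $m$ have maximal degree, and take three of its neighbors. They are pairwise unlinked. Each has a neighborhood disjoint from that of $m$ and no larger, so each has degree at most $n/2$. Add the three links among them. Each added pair had at most $n/2$ common friends and gains one, so $f$ strictly increases. The links from $m$ to these agents now lie in triangles.
- *All degrees are at most two.* Take a link $ij$. At most two other agents are linked to $i$ or $j$. Since $n\ge5$, some further agent $m$ is linked to neither. Add $mi$ and $mj$. Each added pair had at most $2\le n/2$ common friends and gains one, and $ij$ now lies in a triangle.

In both cases every added link lies in a triangle of $y'$, so $(y')^\circ\subsetneq y$. The chain $y,\ y',\ (y')^\circ$ has the required form.

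*Step 3: A provisional selection rule.* Condition on $(Z,A)$. The set of equilibria at $\theta$ is determined by the indicators $\mathbf 1\{v_e\le Z_e'\beta+\gamma f(k)\}$ over all pairs $e$ and all $0\le k\le n-2$. The logistic density is bounded. Hence the equilibrium sets at $\theta$ and $\theta_0$ differ with probability at most $L\|\theta-\theta_0\|$, where $L$ does not depend on $(Z,A)$.

At $\theta$, use the true selection probabilities when the two sets coincide, and select uniformly otherwise. This rule gives every equilibrium probability at least $\pi':=\min\{\pi,2^{-N}\}$. Let $d(y)$ be the true conditional probability of $y$ minus its probability under this rule. Then

$$
\sum_yd(y)=0,\qquad \|d\|_1\le2L\|\theta-\theta_0\|.
$$

*Step 4: Correcting the rule.* By Step 2, the compatibility graph on the $2^N$ networks is connected. Fix a rooted spanning tree. For each nonroot network $y$, with parent $p(y)$, let $s(y)$ be the sum of $d$ over $y$ and its descendants. Then $|s(y)|\le\|d\|_1$ and

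$$
d=\sum_{y\text{ nonroot}}s(y)\,\big(\mathbf 1_y-\mathbf 1_{p(y)}\big),
$$

where $\mathbf 1_y$ is the unit mass at $y$.

Let $\Omega_y$ be the event of Step 1 for $y$ and $p(y)$. On $\Omega_y$, add $s(y)/\mathbb P(\Omega_y\mid Z,A)$ to the selection probability of $y$, and subtract the same amount from that of $p(y)$. Do this for every nonroot $y$.

These changes involve only equilibria and preserve total probability. Together they alter each selection probability by at most $2^N\|d\|_1/c_0$, which is less than $\pi'$ when $\theta$ is close enough to $\theta_0$. The result is therefore a valid selection rule, measurable in $(Z,A,\varepsilon)$. It changes the conditional distribution of $Y$ by exactly $d$, and so reproduces the true distribution. ∎

### A.5 Proof of Theorem 3

Write $\rho=\rho_n$. Use the frames of Section 3 with $K=K_n$ and $|C|=1$, taking $ij$ to be the pair in the statement.

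*Step 1: Approximate frames.* Consider any $\theta$, distribution of $A$ and selection rule that reproduce the data. Put $\bar\tau:=\gamma f(n-2)$ and $\eta:=\gamma[f(n-2)-f(K_n)]$. The conclusions of Section 3 about pairs in $S$, $F$ and $G$ on the event $E$ did not use Assumption 3, so they remain exact. For $e\in O$, the event $E$ now implies only that $v_e>w_e+\bar\tau-\eta$. Thus

$$
E^*\subseteq E\subseteq E^\eta,
$$

where $E^\eta$ is $E^*$ with $\bar\tau$ replaced by $\bar\tau-\eta$. For all $x>0$ we have $(1+e^{\bar\tau}x)/(1+e^{\bar\tau-\eta}x)\le e^\eta$, and $\eta|O|\le\rho$. Hence

$$
\mathbb P(E^\eta\mid Z,A)\le e^{\rho}\,\mathbb P(E^*\mid Z,A).
$$

Both $E^*$ and $E^\eta$ are conditionally independent of the shocks on $F\cup G$. Every probability used in Section 3 therefore lies between its *ideal value*, computed with $E^*$ in place of $E$, and $e^\rho$ times that value. This remains true after integrating over $A$.

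*Step 2: Homophily.* Let $\tilde\Delta$ be the right side of (3), which depends only on the data. Step 1 gives $|\tilde\Delta-\Delta Z'\beta|\le\rho$. The same holds for $\beta_0$, which proves the first bound.

*Step 3: Transitivity.* Let $q$, $q_0$, $q_1$ be the means of $Q$, $Q_0$, $Q_1$ given $Z$, with each $\kappa_e$ replaced by the corresponding $\exp(\tilde\Delta)$. They depend only on the data. Each $\kappa(D)$ has at most three factors. Hence each of $q$, $q_0$, $q_1$ is within a factor $e^{\pm4\rho}$ of its ideal value, computed with $E^*$ and with the weights implied by $\beta$. The ideal values are the means given $Z$ of the expressions in (7), so

$$
e^{-8\rho}q\ \le\ q_0+e^{\gamma}q_1\ \le\ e^{8\rho}q.
$$

This holds for both $\gamma$ and $\gamma_0$. Therefore $|e^\gamma-e^{\gamma_0}|\le(e^{8\rho}-e^{-8\rho})\,q/q_1$.

Under the true structure, $(1+e^{\gamma_0}x_{ij})/x_{ij}\le e^{\gamma_0}+e^b$, so (7) gives $q/q_1\le e^{8\rho}(e^{\gamma_0}+e^b)$. Finally, $|\gamma-\gamma_0|\le|e^\gamma-e^{\gamma_0}|$ because $\gamma,\gamma_0\ge0$. Combining these inequalities gives the second bound. ∎
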